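\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\dv}{\operatorname{div}}
\allowdisplaybreaks

\begin{document}
\title{Which Markov Kernels Come from Optimal Control?\\ A Converse to the Linear Quadratic Parable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Markov kernel of a linear diffusion with quadratic killing equals $c(s,t)e^{-S}$, where $S$ is the value of a deterministic optimal control problem. Teter, Wang, Shivakumar and Halder proposed this structure as a method for finding kernels. We determine how far the method reaches. Consider the It\^o diffusion
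$$\dd x_t=f(t,x_t)\,\dd t+\sqrt2\,B_t\,\dd w_t$$
with a smooth Lipschitz drift, noise of any rank, and any smooth killing rate that is bounded below. If its kernel is smooth and positive, we prove that four properties are equivalent: the kernel equals $c(s,t)e^{-S}$ for some state cost; the Van Vleck formula is exact; the pinned processes are driven by the deterministic optimal feedback in both time directions; and the kernel is Gaussian after a change of coordinates and a Doob transform. Up to a function of time, only the Onsager--Machlup state cost can occur in the first property. We also show that the first property implies the last for state-dependent noise that is nondegenerate or scalar.

For degenerate noise, the Kolmogorov equations constrain second derivatives of $S$ only along the noise directions. We reach the other directions by finding derivatives of $S$ that are monotone along every controlled trajectory. Controllability forces such quantities to be independent of the state.
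\end{abstract}

\begin{IEEEkeywords}
Markov kernel, optimal control, hypoelliptic diffusion, Van Vleck formula, certainty equivalence, Schr\"odinger bridge.
\end{IEEEkeywords}

\section{Introduction}
The Markov kernel $\kappa(s,x,t,y)$ of the It\^o diffusion
\begin{equation}\label{sde}
\dd x_t=f(t,x_t)\,\dd t+\sqrt2\,g(t,x_t)\,\dd w_t,\qquad x_t\in\R^n,\quad w_t\in\R^m,
\end{equation}
with killing rate $q$ is defined for $s<t$ by
$$\int_{\R^n}\kappa(s,x,t,y)\varphi(y)\,\dd y=\mathbb E\Big[\varphi(x_t)\,e^{-\int_s^tq(\tau,x_\tau)\dd\tau}\,\Big|\,x_s=x\Big].$$
It is the input to the Sinkhorn recursion that solves the Schr\"odinger bridge problem (SBP) of steering one distribution to another \cite{CGP}. When no formula for $\kappa$ is available, each pass of that recursion requires the solution of two partial differential equations \cite{CH}.

The simplest example is the heat kernel $(4\pi(t-s))^{-n/2}\exp(-|x-y|^2/(4(t-s)))$. Its exponent is minus a control energy. More generally, replace the noise in \eqref{sde} by an input, choose a state cost $\ell$, and consider the optimal control problem (OCP)
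\begin{subequations}\label{ocp}
\begin{align}
S_\ell(s,x,t,y):=\inf_{u\in L^2}\ &\int_s^t\Big(\tfrac12|u_\tau|^2+\ell(\tau,\gamma_\tau)\Big)\dd\tau\\
\text{subject to}\quad&\dot\gamma_\tau=f(\tau,\gamma_\tau)+\sqrt2\,g(\tau,\gamma_\tau)u_\tau,\qquad\gamma_s=x,\quad\gamma_t=y.
\end{align}
\end{subequations}
Teter, Wang, Shivakumar and Halder \cite{TWSH} postulated the template
\begin{equation}\label{template}
\kappa(s,x,t,y)=c(s,t)\exp\big(-S_\ell(s,x,t,y)\big)
\end{equation}
with $\ell=q$. They used it to compute the kernel in the linear quadratic (LQ) case $f=A_tx$, $g=B_t$, $q=\frac12x^\top Q_tx$, and suggested that this link between kernels and control has wider interest.

When $g=B_t$, there are two other classical senses in which deterministic control might determine $\kappa$. The first is the \emph{Van Vleck formula} \cite{VV} for the \emph{Onsager--Machlup} cost $\ell_*$ \cite{DB}, whose pre-factor may depend on the states:
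\begin{equation}\label{vanvleck}
\kappa=(2\pi)^{-n/2}\,\big|\det\nabla_x\nabla_yS_{\ell_*}\big|^{1/2}\,e^{-S_{\ell_*}},\qquad\ell_*:=q+\tfrac12\dv f.
\end{equation}
The second is \emph{certainty equivalence}:
\begin{equation}\label{ce}
B_s^\top\nabla_x(\log\kappa+S_\ell)=0,\qquad B_t^\top\nabla_y(\log\kappa+S_\ell)=0.
\end{equation}
The process pinned at $(t,y)$ has drift $f+2BB^\top\nabla_x\log\kappa$, and the optimal closed loop in \eqref{ocp} is $f-2BB^\top\nabla_xS_\ell$. The first identity in \eqref{ce} says that these agree. The second says the same in reversed time.

This work asks for which diffusions \eqref{template}, \eqref{vanvleck} or \eqref{ce} is exact. Any new example would be a nonlinear SBP whose kernel can be computed by trajectory optimization alone.

\subsubsection*{Contributions}
There are two contributions.
\begin{itemize}
\item The first is a classification. For state-independent noise of any rank, each of \eqref{template}, \eqref{vanvleck} and \eqref{ce} holds if and only if $\kappa$ is Gaussian up to a change of coordinates and a Doob transform (Theorem~\ref{thm:main}). The data may be time-varying, and no triangular form or bound on the number of Lie brackets is assumed. The template \eqref{template} forces the same conclusion for state-dependent noise that is nondegenerate or scalar (Theorem~\ref{thm:mult}).
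\item The second is a technique for degenerate noise. The Hessian of $S$ at one endpoint is monotone as the other endpoint moves along an \emph{optimal} trajectory. We show that exactness makes certain entries monotone along \emph{all} trajectories, and then invoke controllability (Lemma~\ref{lem:squeeze}).
\end{itemize}

\subsubsection*{Related works}
Table~\ref{tab} places this work among the closest results.

Sufficiency in the LQ case is well understood. Besides \cite{TWH,TWSH}, there are the general Mehler formulas of \cite{Hor}, and \cite{CG} proves certainty equivalence for bridges of linear systems. Nonlinear drifts that are Doob transforms of Gaussian models go back to Bene\v s \cite{Ben}.

Necessity is an old question about path integrals \cite{Dow,Sch}. For the Schr\"odinger equation with $n=1$ and no drift, Semiz and D\"uzta\c s \cite{SD} showed that a state-independent pre-factor forces a quadratic potential. Carron and Tewodrose \cite{CT} showed that a complete metric measure space whose symmetric Dirichlet form has the Euclidean heat kernel is Euclidean. Their theorem needs no smoothness, but it allows neither drift nor killing. For degenerate diffusions with drift, \cite{BP,BB} relate small-time expansions of $\kappa$ to curvature invariants of the OCP. We are not aware of an earlier converse for such diffusions.

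\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
Ref. & Drift & Noise & Killing or potential & Direction\\
\hline\hline
\cite{CG} & linear & $B_t$ of any rank & none & sufficiency\\ \hline
\cite{TWSH} & linear & $B_t$ of any rank & quadratic & sufficiency\\ \hline
\cite{SD} & none & constant, $n=1$ & general & both\\ \hline
\cite{CT} & none & symmetric Dirichlet form & none & necessity\\ \hline
Theorem~\ref{thm:main} & nonlinear & $B_t$ of any rank & general & both\\ \hline
Theorem~\ref{thm:mult} & nonlinear & $g(t,x)$ nondegenerate or scalar & general & necessity\\ \hline
\end{tabular}
\caption{Results on kernels that are given exactly by a least action.}\label{tab}
\end{table}

\subsubsection*{Organization}
Sec.~\ref{sec:kernels} fixes the assumptions and describes the exact kernels. Sec.~\ref{sec:value} develops the deterministic tools. Sec.~\ref{sec:main} states the main results and applies them to Langevin dynamics and the SBP. Sec.~\ref{sec:conc} concludes. The longer proofs are in the appendices.

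\section{Markov Kernels and Gaussians in Disguise}\label{sec:kernels}
All times lie in a fixed open interval $I$. Smooth means $C^\infty$. Unless stated otherwise, bounds are uniform in the state and locally uniform in time. For a vector-valued map, $\nabla$ is the spatial Jacobian. For a matrix, $|\cdot|$ is the Frobenius norm. Our standing assumptions are:

\noindent\textbf{A1.} The data $f,g,q$ are smooth, $\nabla f$ and $\nabla g$ are bounded, and $q$ is bounded below.

\noindent\textbf{A2.} The kernel $\kappa$ exists, and it is smooth and positive on $\{s<t\}$.

For LQ data, \textbf{A2} amounts to controllability on every interval. Let $L:=f\cdot\nabla+\langle gg^\top,\nabla^2\rangle$. By It\^o's formula, $\kappa$ solves the backward equation $(\partial_s+L-q)\kappa=0$ in $(s,x)$ and the forward equation $(\partial_t-L^*+q)\kappa=0$ in $(t,y)$.

A \emph{state cost} is any smooth $\ell$ that is bounded below. Then $S_\ell$ is bounded below. By weak compactness in $L^2$ and Gronwall's inequality, the infimum in \eqref{ocp} is attained whenever it is finite. We call $\ell$ \emph{regular} if $S_\ell$ is finite and smooth on $\{s<t\}$. The pre-factor $c$ in \eqref{template} is always taken smooth and positive, so \eqref{template} itself implies that $\ell$ is regular.

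\begin{definition}\label{def}
The kernel $\kappa$ is a \emph{Gaussian in disguise} if, for every $T\in I$, the following smooth objects exist on $\{t\in I:t<T\}$:
\begin{itemize}
\item a function $\phi(t,x)$;
\item diffeomorphisms $\Psi_t$ of $\R^n$ such that $\nu_t:=|\det\nabla\Psi_t|$ is independent of the state;
\item matrices $N_t\succeq0$ such that $\Gamma_{st}:=2\int_s^tN_\tau\dd\tau\succ0$ for $s<t$;
\end{itemize}
and, writing $|\eta|_{st}^2:=\eta^\top\Gamma_{st}^{-1}\eta$, we have for $s<t<T$
\begin{equation}\label{disguise}
\kappa(s,x,t,y)=\frac{\nu_t\,e^{\phi(t,y)-\phi(s,x)}}{\sqrt{\det(2\pi\Gamma_{st})}}\exp\Big(-\tfrac12\big|\Psi_t(y)-\Psi_s(x)\big|^2_{st}\Big).
\end{equation}
\end{definition}

\noindent\textbf{The LQ kernel.} Solving the Riccati equation backward from zero at time $T$ gives a quadratic $\phi$ such that $e^{-\phi}$ solves the backward equation. The Doob transform by $e^{-\phi}$ is a linear diffusion without killing. Taking $\Psi_t$ to be the inverse of the flow of its drift gives \eqref{disguise}. Lower order terms in $f$ and $q$ are handled in the same way.

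\noindent\textbf{The Bene\v s kernel.} For $n=m=1$, $f=2\tanh x$, $g=1$ and $q=0$, the kernel is $e^{s-t}\cosh y/\cosh x$ times the heat kernel. It satisfies \eqref{template} with $\ell=\ell_*=\operatorname{sech}^2x$. This is why we leave the state cost free instead of fixing $\ell=q$.

\section{Rigidity from Controllability}\label{sec:value}
This section is deterministic and uses only \textbf{A1}. Write $S=S_\ell$, let $g_i$ be the columns of $g$, and put
$$X_0:=\partial_s+f(s,x)\cdot\nabla_x,\qquad X_i:=g_i(s,x)\cdot\nabla_x\quad(1\le i\le m).$$
The same operators in the variables $(t,y)$ are denoted by $X_0',X_j'$. Sums over $i,j,l$ run from $1$ to $m$. For regular $\ell$, define
$$D:=X_0-2\sum_i(X_iS)X_i,\qquad D':=X_0'+2\sum_j(X_j'S)X_j',\qquad W_{ij}:=X_iX_j'S.$$
Thus $W$ is the $m\times m$ corner of the mixed Hessian $S_{xy}:=(\partial_{x_\alpha}\partial_{y_\beta}S)_{\alpha\beta}$ that the noise can see. Lemmas~\ref{lem:hj}, \ref{lem:gram} and \ref{lem:lin} below are proved in Appendix~\ref{app:lemmas}.

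\begin{lemma}[Calculus of the value function]\label{lem:hj}
Let $\ell$ be regular. Then
\begin{equation}\label{hj}
X_0S-\sum_i(X_iS)^2+\ell(s,x)=0,\qquad X_0'S+\sum_j(X_j'S)^2-\ell(t,y)=0.
\end{equation}
The minimizer from $(s,x)$ to $(t,y)$ is unique, and it is an integral curve of both $D$ and $D'$. The flow of the Hamiltonian $H=p\cdot f+|g^\top p|^2-\ell$ carries $(x,-\nabla_xS)$ to $(y,\nabla_yS)$ along it. The map $x\mapsto\nabla_yS$ is injective and $S_{xy}$ is invertible. Finally,
\begin{subequations}
\begin{align}
DVS&=0,&DUVS&=2\sum_i(X_iUS)(X_iVS)&&\text{for vector fields $U,V$ in $(t,y)$},\label{ricx}\\
D'VS&=0,&D'UVS&=-2\sum_j(X_j'US)(X_j'VS)&&\text{for vector fields $U,V$ in $(s,x)$}.\label{ricy}
\end{align}
\end{subequations}
\end{lemma}

For $U=V$, the second identities have a sign. The next lemma turns that sign into rigidity.

\begin{lemma}[Monotone quantities do not depend on the state]\label{lem:squeeze}
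Suppose $S$ is finite. Let $J\subset I$ be an open interval and let $\Xi$ be smooth on $J\times\R^n$. If $X_i\Xi=0$ for $1\le i\le m$, and $X_0\Xi$ is bounded above or bounded below, then $\Xi$ is independent of the state.
\end{lemma}
\begin{proof}
Say $X_0\Xi\le C$ near time $s$. Along any controlled trajectory, the derivative of $\Xi$ equals $X_0\Xi$, whatever the input. Any $(s,x)$ can be steered to any $(t,y)$ with $t>s$, so $\Xi(t,y)\le\Xi(s,x)+C(t-s)$. Let $t\downarrow s$, and then exchange $x$ and $y$.
\end{proof}
Note that $X_0\Xi=D\Xi$ for such $\Xi$. We will apply the lemma in $(s,x)$ with $(t,y)$ fixed, and also in $(t,y)$ with $(s,x)$ fixed.

The next lemma describes short pieces of a minimizer. The flag used in its proof is the one that defines the Young diagram of a Jacobi curve \cite{ZL,ABR}.

\begin{lemma}[Gramian along a minimizer]\label{lem:gram}
Let $\ell$ be regular and let $\gamma$ be a minimizer on $[T_0,T]$. Put $\Psi_r:=\nabla_yS(r,\cdot,T,\gamma_T)$, $R_r:=\nabla\Psi_r(\gamma_r)$, $\sigma_r:=R_r\,g(r,\gamma_r)$ and $\Gamma_{st}:=2\int_s^t\sigma_r\sigma_r^\top\dd r$. For $T_0<s<t<T$, we have $\Gamma_{st}\succ0$ and
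\begin{equation}\label{gram}
S_{xy}(s,\gamma_s,t,\gamma_t)=-R_s^\top\Gamma_{st}^{-1}R_t.
\end{equation}
Moreover, there is a dense set of times $r$, called \emph{good for $\gamma$}, at which the following hold.
\begin{itemize}
\item[(a)] The columns of $\sigma_r,\dot\sigma_r,\dots,\sigma_r^{(n-1)}$ span $\R^n$.
\item[(b)] Both $\det\Gamma_{r,r+\delta}$ and $\det\Gamma_{r-\delta,r+\delta}$ vanish to finite order at $\delta=0$.
\item[(c)] If $g(r,\gamma_r)$ has rank $m$, then $W(r,\gamma_r,r+\delta,\gamma_{r+\delta})$ is invertible for small $\delta>0$.
\end{itemize}
\end{lemma}

\begin{lemma}[Linearizing coordinates]\label{lem:lin}
On an open interval $J$, let $\ell$ be a state cost and let $\phi$ be a smooth solution of the first equation in \eqref{hj}. Let $\Psi_t:\R^n\to\R^n$ be a smooth family of injective local diffeomorphisms such that
\begin{equation}\label{lin}
\partial_t\Psi+\nabla\Psi\,(f-2gg^\top\nabla\phi)=0,\qquad\nabla\Psi\,gg^\top\nabla\Psi^\top=N_t,
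\end{equation}
with $N_t$ as in Definition~\ref{def}. If $\phi$ is bounded below, then every $\Psi_t$ is onto. If every $\Psi_t$ is onto, then for $s<t$ in $J$,
\begin{equation}\label{Slin}
S(s,x,t,y)=\phi(s,x)-\phi(t,y)+\tfrac12\big|\Psi_t(y)-\Psi_s(x)\big|_{st}^2.
\end{equation}
\end{lemma}

For regular $\ell$ and any point $(T,y)$, take $\phi=S(\cdot,\cdot,T,y)$ and $\Psi=\nabla_yS(\cdot,\cdot,T,y)$. We say that $(T,y)$ \emph{linearizes} an interval $J$ of times before $T$ if $\nabla\Psi\,gg^\top\nabla\Psi^\top$ is independent of the state on $J$. The other hypotheses of Lemma~\ref{lem:lin} then hold by Lemmas~\ref{lem:hj} and \ref{lem:gram}.

The following proposition passes from the corner $W$ to all directions (proof in Appendix~\ref{app:props}).

\begin{proposition}\label{prop:corner}
Let $\ell$ be regular, and suppose that:
\begin{itemize}
\item[(H1)] each $X_iX_iS$, $1\le i\le m$, is independent of $y$;
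\item[(H2)] every open subinterval of $I$ contains open intervals $J<J'$ such that $W=O(s,x)W_0(s,t)O'(t,y)$ for $s\in J$, $t\in J'$, where $O,O'$ are smooth orthogonal matrices.
\end{itemize}
Then there are times $T\in I$ arbitrarily close to $\sup I$ such that $(T,0)$ linearizes $\{s\in I:s<T\}$.
\end{proposition}

\section{Classification of the Exact Kernels}\label{sec:main}
We first return from $S$ to $\kappa$ (proof in Appendix~\ref{app:props}).

\begin{proposition}\label{prop:kernel}
Assume \textbf{A1}--\textbf{A2}. Let $S$ be the value function of a regular cost, where the drift in \eqref{ocp} may be any $\hat f$ satisfying \textbf{A1}. Suppose that $\kappa=c(s,t)e^{a_1(s,x)+a_2(t,y)-S}$ with smooth $a_1,a_2$, and that $(T,0)$ linearizes $\{s\in I:s<T\}$. Then \eqref{disguise} holds for $s<t<T$ and some smooth $\phi$, with the diffeomorphisms $\Psi_t=\nabla_yS(t,\cdot,T,0)$ and with $|\det\nabla\Psi_t(y)|$ in place of $\nu_t$. If $a_1=a_2=0$, this determinant is independent of $y$.
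\end{proposition}

\subsection{State-independent noise}
Our main result is the following (proof in Appendix~\ref{app:main}).

\begin{theorem}[Exact kernels are Gaussians in disguise]\label{thm:main}
Assume \textbf{A1}--\textbf{A2}, and let $g=B_t$ have rank $m$, where $1\le m\le n$. The following are equivalent.
\begin{itemize}
\item[(i)] The template \eqref{template} holds for some state cost $\ell$.
\item[(ii)] The cost $\ell_*$ is regular and the Van Vleck formula \eqref{vanvleck} holds.
\item[(iii)] Certainty equivalence \eqref{ce} holds for some regular $\ell$.
\item[(iv)] The kernel $\kappa$ is a Gaussian in disguise.
\end{itemize}
When these hold, a state cost $\ell$ satisfies \eqref{template} for some $c$ if and only if $\ell-\ell_*$ depends only on time.
\end{theorem}

\begin{remark}[The choice $\ell=q$]
By the last assertion, the postulate of \cite{TWSH} is correct exactly when $\kappa$ is a Gaussian in disguise and $\dv f$ is independent of the state.
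\end{remark}

\begin{remark}[State-dependent pre-factors]
Conditions (ii) and (iii) allow the pre-factor to depend on $x$ and $y$. The theorem shows that this freedom produces no further diffusions.
\end{remark}

\subsection{State-dependent noise}
When $g$ depends on the state, the It\^o and Stratonovich forms of \eqref{sde} suggest different drifts for the OCP. We therefore leave that drift free as well (proof in Appendix~\ref{app:mult}).

\begin{theorem}\label{thm:mult}
Assume \textbf{A1}--\textbf{A2}, and suppose that either $gg^\top\succ0$ everywhere or $m=1$. Suppose \eqref{template} holds for some state cost, with the drift in \eqref{ocp} replaced by some $\hat f$ satisfying \textbf{A1}. Then $\kappa$ is a Gaussian in disguise.
\end{theorem}

Here the restriction to pre-factors $c(s,t)$ matters. The heat kernel of hyperbolic $3$-space, recalled in \cite{TWSH}, agrees with its Riemannian Van Vleck formula up to a factor that depends only on time.

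\subsection{Using the classification}
For Langevin dynamics of any order, the coordinates $\Psi_t$ are affine and the criterion becomes explicit (proof in Appendix~\ref{app:cor}).

\begin{corollary}\label{cor}
Let $x=(x^1,\dots,x^k)\in(\R^m)^k$ evolve by $\dd x^i=x^{i+1}\dd t$ for $i<k$ and $\dd x^k=h(t,x)\dd t+\sqrt2\,\dd w_t$, and assume \textbf{A1}--\textbf{A2}.
\begin{itemize}
\item[(a)] Conditions (i)--(iv) hold if and only if, for every $T\in I$, the backward equation has a smooth solution $e^{-\phi}$ on $\{t<T\}$ such that $h-2\nabla_{x^k}\phi$ is affine in $x$.
\item[(b)] Let $k=2$, $h=h_0(t,x^1)-\beta x^2$ with $\beta\in\R$, and $q=q(t,x^1)$. Then (i)--(iv) hold if and only if $h_0$ is affine and $q$ is a polynomial of degree at most two in $x^1$.
\end{itemize}
\end{corollary}

For $k=1$, part (a) describes a time-varying Bene\v s class. Part (b) says that for kinetic Langevin dynamics, every nonlinear force and every non-quadratic killing rate makes \eqref{template}, \eqref{vanvleck} and \eqref{ce} inexact.

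\begin{remark}[Consequence for the SBP]
The Sinkhorn recursion absorbs the factors $e^{\pm\phi}$ in \eqref{disguise}. Hence, under any of (i)--(iii), the Schr\"odinger system on $[t_0,t_1]$ with marginals $\mu_0,\mu_1$ is that of a Gaussian kernel with marginals $(\Psi_{t_0})_\#\mu_0$ and $(\Psi_{t_1})_\#\mu_1$.
\end{remark}

\section{Concluding Remarks}\label{sec:conc}
For Lipschitz drift and state-independent noise, we showed that three ways of obtaining a Markov kernel from deterministic optimal control are exact for the same diffusions. These are the linear ones, up to a change of coordinates and a Doob transform. In this class, the LQ kernels of \cite{TWSH} therefore account for every kernel that their template can produce.

Three cases are not settled here: state-dependent noise that is degenerate and has $m\ge2$ channels, drifts that are not globally Lipschitz, and certainty equivalence assumed in only one time direction.

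\appendices

\section{Proofs of Lemmas~\ref{lem:hj}, \ref{lem:gram} and \ref{lem:lin}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:hj}]
Bellman's inequality gives $X_0'S+\sqrt2\sum_ju_jX_j'S\le\frac12|u|^2+\ell$ for every $u\in\R^m$. Along a minimizer starting from $(s,x)$, equality holds at almost every time. The minimizer therefore uses the feedback $u_j=\sqrt2X_j'S$, so it follows $D'$. By continuity, the second equation in \eqref{hj} holds at its endpoint, which is arbitrary. The same argument at the initial point gives the first equation and the claim about $D$. Differentiating each equation once and twice in the other endpoint gives \eqref{ricx}--\eqref{ricy}.

For $s<\tau<t$, the point $\gamma_\tau$ minimizes $S(s,x,\tau,\cdot)+S(\tau,\cdot,t,y)$. Hence
$$p_\tau:=\nabla_yS(s,x,\tau,\gamma_\tau)=-\nabla_xS(\tau,\gamma_\tau,t,y).$$
The spatial gradient of \eqref{hj} shows that $(\gamma_\tau,p_\tau)$ follows the flow of $H$. This gives uniqueness. For fixed $y$, running the flow backward is a smooth left inverse of $x\mapsto\nabla_yS$. So this map is injective and has an invertible Jacobian.
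\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gram}]
Fix $x=\gamma_s$, and let $\zeta(y)$ be the position at time $t$ of the minimizer from $(s,x)$ to $(T,y)$. By Lemma~\ref{lem:hj}, $\zeta$ is smooth and
$$\nabla_xS(s,x,t,\zeta(y))=\nabla_xS(s,x,T,y),\qquad(\nabla_yS)(t,\zeta(y),T,y)=\nabla_yS(s,x,T,y).$$
By \eqref{ricx}, $\frac{\dd}{\dd r}\nabla_y^2S(r,\gamma_r,T,\gamma_T)=2\sigma_r\sigma_r^\top$. Differentiating the two identities at $y=\gamma_T$ thus gives $S_{xy}\nabla\zeta=R_s^\top$ and $R_t\nabla\zeta=-\Gamma_{st}$. So $\nabla\zeta$ and $\Gamma_{st}$ are invertible, and \eqref{gram} follows.

Let $\mathcal K_k(r):=\{\lambda\in\R^n:\lambda^\top\sigma_r^{(\alpha)}=0\text{ for }0\le\alpha<k\}$. Call $r$ good if the dimensions of $\mathcal K_1,\dots,\mathcal K_{n+1}$ are constant near $r$. Such times form an open dense set. Put
$$\mathcal U_k:=(\sigma_r^{(k)})^\top\mathcal K_k\subset\R^m,\qquad\text{so that}\qquad\mathcal U_k\cong\mathcal K_k/\mathcal K_{k+1}.$$
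Let $k\le n$, and let $\lambda_r$ be a smooth section of $\mathcal K_{k+1}$ near a good time. Differentiation gives $\dot\lambda_r\in\mathcal K_k$ and $\dot\lambda_r^\top\sigma_r^{(k)}=-\lambda_r^\top\sigma_r^{(k+1)}$. Hence $\mathcal U_{k+1}\subset\mathcal U_k$. The dimensions of these spaces sum to at most $n$, so $\mathcal U_n=0$ and $\mathcal K_n=\mathcal K_{n+1}$. Sections of $\mathcal K_n$ then have their derivatives in $\mathcal K_n$, so $\mathcal K_n$ is locally constant. Its elements annihilate $\sigma$ on an interval. Since $\Gamma_{st}\succ0$, we get $\mathcal K_n=0$, which is (a).

Choose an orthonormal basis $e_1,\dots,e_m$ and integers $n_i\ge0$ such that $\mathcal U_k=\operatorname{span}\{e_i:n_i>k\}$. There is a basis $\{\lambda_{ik}:0\le k<n_i\}$ of $\R^n$ with $\sigma_{r+\tau}^\top\lambda_{ik}=\tau^ke_i+O(\tau^{k+1})$. In the basis $\delta^{-k}\lambda_{ik}$, the quadratic forms $\Gamma_{r,r+\delta}/(2\delta)$ and $\Gamma_{r-\delta,r+\delta}/(2\delta)$ converge, as $\delta\downarrow0$, to the Gram matrices of the functions $\tau^ke_i$ on $[0,1]$ and $[-1,1]$. These are positive definite, which gives (b).

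By \eqref{gram}, $-2\delta W=2\delta\,\sigma_r^\top\Gamma_{r,r+\delta}^{-1}\sigma_{r+\delta}$. This converges to the reproducing kernel of $\operatorname{span}\{\tau^ke_i\}\subset L^2([0,1];\R^m)$, evaluated at $(0,1)$. Expanded in Legendre polynomials, the limit is diagonal with entries $\sum_{k<n_i}(-1)^k(2k+1)=(-1)^{n_i-1}n_i$. If $g$ has rank $m$, then every $n_i\ge1$, which gives (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Along a controlled trajectory, put $\omega:=u+\sqrt2g^\top\nabla\phi$ and $\eta_\tau:=\Psi_\tau(\gamma_\tau)$. The hypotheses give
\begin{equation}\label{square}
\tfrac12|u|^2+\ell+\tfrac{\dd}{\dd\tau}\phi(\tau,\gamma_\tau)=\tfrac12|\omega|^2,\qquad\dot\eta=\sqrt2\,\nabla\Psi\,g\,\omega.
\end{equation}
By Cauchy--Schwarz, $\lambda^\top(\eta_t-\eta_s)\le(\lambda^\top\Gamma_{st}\lambda)^{1/2}\|\omega\|_{L^2}$ for all $\lambda\in\R^n$. This gives ``$\ge$'' in \eqref{Slin}.

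Now apply the feedback $\omega=\sqrt2g^\top\nabla\Psi^\top\lambda$ from $(s,x)$. As long as the trajectory exists, $\eta_\tau=\Psi_s(x)+\Gamma_{s\tau}\lambda$ and $\int_s^\tau|\omega|^2=\lambda^\top\Gamma_{s\tau}\lambda$. If $\phi$ is bounded below, \eqref{square} bounds $\|u\|_{L^2}$, so Gronwall's inequality rules out blow-up. As $\lambda$ is arbitrary, $\Psi_t$ is onto. If all $\Psi_\tau$ are onto, the trajectory is $\Psi_\tau^{-1}(\eta_\tau)$, and $\lambda=\Gamma_{st}^{-1}(\Psi_t(y)-\Psi_s(x))$ attains equality in \eqref{Slin}.
\end{proof}

\section{Proofs of Propositions~\ref{prop:corner} and \ref{prop:kernel}}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:corner}]
Take $J<J'$ as in (H2), close to $\sup I$ and with compact closures in $I$.

\noindent\textbf{Step 1: Linearizing $J$.}
Rotating the frames $X_i$ and $X_j'$ changes neither \eqref{hj} nor $D$. In this step we may therefore assume $W=W_0(s,t)$. Let $\mathcal V$ be the set of smooth vector fields $V=V(t,y)\cdot\nabla_y$ on $J'\times\R^n$ such that every $X_iVS$ is independent of $x$ for $s\in J$. It contains the $X_j'$. It is closed under sums, Lie brackets and multiplication by smooth functions of $(t,y)$.

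Let $V\in\mathcal V$ and $\Xi:=VX_j'S$. Then $X_i\Xi=VW_{ij}=0$. By \eqref{ricx}, $D\Xi=2\sum_i(X_iVS)W_{ij}$ is independent of $x$, hence bounded. By Lemma~\ref{lem:squeeze}, $VX_j'S$ is independent of $x$. Applying $X_iV$ to the second equation in \eqref{hj} gives
$$X_i[X_0',V]S=X_0'(X_iVS)+2\sum_jW_{ij}\,VX_j'S.$$
The right side is independent of $x$, so $[X_0',V]\in\mathcal V$.

Let $\gamma$ be a minimizer on an interval containing $J'$, and let $\Psi,\sigma$ be as in Lemma~\ref{lem:gram}. Let $\mathcal F$ be the optimal closed-loop field toward the endpoint of $\gamma$, written in the variables $(t,y)$. It equals $X_0'$ plus an element of $\mathcal V$. So the iterated brackets $\operatorname{ad}_{\mathcal F}^k(g_j\cdot\nabla_y)$ lie in $\mathcal V$. Since $\mathcal F\Psi=0$, applying such a bracket to $\Psi$ gives, along $\gamma$, the $j$th column of $\sigma^{(k)}$. By Lemma~\ref{lem:gram}(a), $\mathcal V$ spans $\R^n$ at $(r,\gamma_r)$ for a good time $r\in J'$. Thus $X_i\nabla_yS(s,x,r,\gamma_r)$ is independent of $x$, and $(r,\gamma_r)$ linearizes $J$. Let $\phi^0,\Psi^0$ be the corresponding data in \eqref{Slin}.

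\noindent\textbf{Step 2: Extending to all earlier times.}
Return to the original frames. Fix $T\in J$, and use $\eta=\Psi_T^0(y)$ as coordinates at time $T$. For $s<T$, choose $\tau\in J\cap(s,T)$. Bellman's principle and \eqref{Slin} give
$$S(s,x,T,y)+\phi^0(T,y)=\min_\zeta\Big\{S(s,x,\tau,\zeta)+\phi^0(\tau,\zeta)+\tfrac12|\eta-\Psi_\tau^0(\zeta)|_{\tau T}^2\Big\}.$$
So the $\eta$-Hessian of the left side is at most $\Gamma_{\tau T}^{-1}$, for every $x$.

Let $V$ be a constant vector field in the coordinates $\eta$, and put $\Xi(s,x):=(VVS)(s,x,T,0)$. For each $s$, this is bounded above in $x$. By (H1), $X_iX_i\Xi=0$, so $\Xi$ is affine along the integral curves of $X_i$. These curves are complete by \textbf{A1}, and an affine function on $\R$ that is bounded above is constant. Hence $X_i\Xi=0$. Also $D\Xi=2\sum_i(X_iVS)^2\ge0$. By Lemma~\ref{lem:squeeze}, $\Xi$ is independent of $x$, and so is $\sum_i(X_iVS)^2=\frac12\partial_s\Xi$. Polarizing in $V$ completes the proof.
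\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kernel}]
By Lemma~\ref{lem:lin}, the $\Psi_t$ are diffeomorphisms of $\R^n$. Define $\phi$ by $e^{-\phi}:=\kappa(\cdot,\cdot,T,0)$. Both $e^{-\phi}$ and
$$\nabla_y\kappa(\cdot,\cdot,T,0)=e^{-\phi}\big(\nabla a_2(T,0)-\Psi\big)$$
solve the backward equation. Hence $(\partial_t+\tilde L)\Psi=0$, where $\tilde L:=L-2(gg^\top\nabla\phi)\cdot\nabla$ generates the Doob transform.

Let $\tilde x_t$ be the $\tilde L$-diffusion started from $(s,x)$. Up to explosion, $\Psi_t(\tilde x_t)$ is a continuous local martingale with the deterministic quadratic variation $\Gamma_{st}$. It would have a finite limit at any explosion time before $T$, so there is no such explosion. By L\'evy's characterization, $\Psi_t(\tilde x_t)$ is normal with mean $\Psi_s(x)$ and covariance $\Gamma_{st}$. Girsanov's theorem, applied up to the exit times of increasing balls, shows that $\tilde x_t$ has density $\kappa(s,x,t,y)e^{\phi(s,x)-\phi(t,y)}$. This proves the formula.

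If $a_1=a_2=0$, then $\phi$ differs from $S(\cdot,\cdot,T,0)$ by a function of time. Comparing the formula with $\kappa=ce^{-S}$ and \eqref{Slin} shows that $|\det\nabla\Psi_t(y)|$ is independent of $y$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
The proof has seven steps. We use the classical \emph{braid lemma}: a three-index array that is symmetric in one pair of indices and antisymmetric in another pair is zero. It implies that a smooth map of $\R^m$ with orthogonal Jacobian is affine.

Let $\ell$ be regular, and put
$$a:=\kappa e^{S},\qquad P:=|\det S_{xy}|,\qquad\Delta:=\sum_iX_i^2,\qquad\Delta':=\sum_j(X_j')^2.$$
Substituting $\kappa=ae^{-S}$ in the two Kolmogorov equations and using \eqref{hj} gives
\begin{equation}\label{transport}
Da+\Delta a=a\,(\Delta S+q-\ell),\qquad D'a-\Delta'a=-a\,(\Delta'S+q-\ell+\dv f).
\end{equation}
Since $D\nabla_yS=0$ and $D'\nabla_xS=0$, Liouville's formula for the Jacobian of a flow gives
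\begin{equation}\label{liouville}
D\log P=2\Delta S-\dv f,\qquad D'\log P=-2\Delta'S-\dv f.
\end{equation}
In each display, the data are evaluated at $(s,x)$ in the first equation and at $(t,y)$ in the second.

\medskip
\noindent\textbf{Step 1: Reducing to the implication (iii)$\Rightarrow$(iv).}
Clearly (i) implies (iii). Under (ii), $a$ is a multiple of $P^{1/2}$ and $\ell=\ell_*$, so \eqref{transport}--\eqref{liouville} give $\Delta a=\Delta'a=0$. A positive harmonic function on $\R^m$ is constant, so (iii) holds.

Assume (iv). Integrate \eqref{disguise} against $e^{-\phi(t,y)}$ times a polynomial in $\Psi_t(y)$. Gaussian decay allows differentiation under the integral, so $e^{-\phi}$, $e^{-\phi}\Psi$ and $e^{-\phi}(\Psi\Psi^\top+\Gamma_{st})$ solve the backward equation in $(s,x)$. Equivalently,
\begin{equation}\label{coeff}
X_0\phi-|B^\top\nabla\phi|^2+\Delta\phi+q=0,\qquad\partial_s\Psi+\nabla\Psi(f-2BB^\top\nabla\phi)+\Delta\Psi=0,\qquad\nabla\Psi BB^\top\nabla\Psi^\top=N_s.
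\end{equation}
By the last identity, $\nabla\Psi_s(x)B_s=\sigma_sO(s,x)$, where $\sigma_s:=\nabla\Psi_s(0)B_s$ has rank $m$ and $O$ is orthogonal. So $v\mapsto\Psi_s(x+B_sv)-\Psi_s(x)$ is $\sigma_s$ times a map of $\R^m$ with orthogonal Jacobian. It is therefore affine. Hence $\Delta\Psi=0$ and \eqref{lin} holds.

Liouville's formula now gives $\frac{\dd}{\dd s}\log\nu_s=2\Delta\phi-\dv f$. Thus $\phi$ solves the first equation in \eqref{hj} for the state cost $q+\Delta\phi=\ell_*+\frac12\frac{\dd}{\dd s}\log\nu_s$. By Lemma~\ref{lem:lin},
$$S_{\ell_*}=\phi(s,x)-\phi(t,y)+\tfrac12|\Psi_t(y)-\Psi_s(x)|_{st}^2-\tfrac12\log(\nu_t/\nu_s).$$
Its mixed Hessian has $P=\nu_s\nu_t/\det\Gamma_{st}$. Substitution in \eqref{disguise} gives (ii). It also gives (i) for every $\ell$ that differs from $\ell_*$ by a function of time.

From now on, assume (iii). A smooth time-dependent linear change of coordinates makes $B_t=[I_m\ 0]^\top$. It preserves \textbf{A1}--\textbf{A2}, (i), (iii) and (iv), and it changes $\ell_*$ by a function of time. Write $x=(v,z)$, $y=(v',z')$ and $f=(f_1,F)$, where $v,v',f_1\in\R^m$. Then $X_i=\partial_{v_i}$, and (iii) says that $a$ is independent of $v$ and $v'$.

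\medskip
\noindent\textbf{Step 2: Second derivatives along the noise.}
By \eqref{transport}, $\Delta S=X_0\log a+\ell-q$, which is independent of $v'$. So the entries of $W$ are harmonic in $v$. Applying $D'$ and using \eqref{ricy} gives
$$-2|W|^2=\big(\partial_s+F(s,x)\cdot\nabla_z\big)\big(\partial_t+F(t,y)\cdot\nabla_{z'}\big)\log a.$$
The right side depends on $v$ only through $F(s,x)$. With the other variables fixed, it is $O(1+|v|)$. A harmonic function of sublinear growth is constant, so $W$ is independent of $v$. The second equation in \eqref{transport}, together with \eqref{ricx}, shows in the same way that $W$ is independent of $v'$.

For $\theta\in\R^m$, the function $\Xi:=\theta^\top(\nabla_v^2S)\theta$ is then independent of $v'$, and $D'\Xi=-2|W^\top\theta|^2\le0$. By Lemma~\ref{lem:squeeze}, it is independent of $y$. Arguing likewise at the other endpoint, we obtain
\begin{equation}\label{step2}
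\nabla_v^2S\ \text{ and }\ WW^\top=-\tfrac12\partial_t\nabla_v^2S\ \text{ are independent of }y,\qquad\nabla_{v'}^2S\ \text{ and }\ W^\top W\ \text{ are independent of }x.
\end{equation}
In particular, (H1) holds, $\nabla_yS$ is affine in $v$, and $\nabla_xS$ is affine in $v'$.

\medskip
\noindent\textbf{Step 3: The determinant $P$ is independent of $v$ and $v'$.}
By \eqref{transport} and \eqref{step2}, $X_0\log a$ is independent of $y$. So $\log a(s,x,t,y)-\log a(s,x,t,0)$ is annihilated by $X_0,\dots,X_m$. By Lemma~\ref{lem:squeeze}, it is independent of $(s,x)$. Together with the same argument at the other endpoint, this gives
\begin{equation}\label{split}
a=c(s,t)\,e^{a_1(s,z)+a_2(t,z')}.
\end{equation}
Put $\mu:=a_1+a_2$ and $\rho:=2(\ell_*-\ell)+X_0(a_2-a_1)$. By \eqref{transport}--\eqref{liouville},
$$D\log(a^2/P)=2(\ell_*-\ell)(s,x),\qquad D'\log(a^2/P)=-2(\ell_*-\ell)(t,y).$$
For a minimizer $\gamma$, write $P_\gamma(s,t):=P(s,\gamma_s,t,\gamma_t)$. Integrating along $\gamma$ gives a constant $C_\gamma>0$ such that
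\begin{equation}\label{Pformula}
\frac1{P_\gamma(s,t)}=\frac{C_\gamma}{c(s,t)^2}\exp\Big(-\mu(s,\gamma_s)-\mu(t,\gamma_t)-\int_s^t\rho(\tau,\gamma_\tau)\,\dd\tau\Big).
\end{equation}

We claim that $\rho$ depends only on time. Let $\gamma,\bar\gamma$ be minimizers on the same interval, and let $r$ be good for $\bar\gamma$. By \eqref{gram}, $1/P_\gamma(s,t)=\det\Gamma_{st}/|\det R_s\det R_t|$. So $\delta\mapsto1/P_\gamma(r-\delta,r+\delta)$ extends smoothly across $\delta=0$, and the extension has parity $(-1)^n$. The same is true for $\bar\gamma$, and in that case the Taylor series is nonzero by Lemma~\ref{lem:gram}(b).

By \eqref{Pformula}, the quotient $(P_{\bar\gamma}/P_\gamma)(r-\delta,r+\delta)$ is smooth and positive up to $\delta=0$. By parity, its Taylor series is even. Its logarithmic derivative at $0$ is $2\rho(r,\bar\gamma_r)-2\rho(r,\gamma_r)$, which must therefore vanish. By density and continuity, this holds also at the endpoints of $\gamma$ and $\bar\gamma$. These are arbitrary, so the claim follows. Under (i) we may take $a_1=a_2=0$, and the claim is the remaining half of the last assertion of the theorem.

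Next, fix a minimizer $\bar\gamma$, a time $s$ that is good for it, a later time $t$ in its interval, and points $x,z'$. Let $\gamma$ be the minimizer from $(s,x)$ to $(t,(v',z'))$. Its initial covector $p=-\nabla_xS$ is affine in $v'$. By \eqref{Pformula} and the claim, the limit
$$\iota(v'):=\lim_{\tau\downarrow s}P_{\bar\gamma}(s,\tau)/P_\gamma(s,\tau)$$
exists in $(0,\infty)$. They also show that $\iota(v')P(s,x,t,y)$ is independent of $v'$, because $\mu(t,y)$ is.

By Lemma~\ref{lem:gram}(b), $1/P_{\bar\gamma}(s,\tau)\sim c_0(\tau-s)^k$ for some integer $k$ and some $c_0>0$. By Lemma~\ref{lem:hj}, $1/P_\gamma(s,\tau)=|\det(\partial\gamma_\tau/\partial p)|$, computed from the flow of $H$ started at $(s,x,p)$. Since $H$ is polynomial in $p$, the Taylor coefficients of this determinant at $\tau=s$ are polynomials in $p$. The number $c_0\iota$ is the absolute value of the $k$th coefficient. Hence $\iota^2$ is a polynomial in $v'$. So is $P^2$, by Step 2. Their product is a nonzero constant, so $P$ is independent of $v'$. Good times are dense, so this holds for all $s<t$.

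Finally, $S(-t,y,-s,x)$ is the value function for the drift $-f(-\tau,\cdot)$ and the cost $\ell(-\tau,\cdot)$. Both \eqref{step2} and \eqref{Pformula} keep their form under this reversal. So $P$ is also independent of $v$.

\medskip
\noindent\textbf{Step 4: The optimal closed loop is affine in $v$.}
Fix $(t,y)$ and put $\Psi:=\nabla_yS$. Write $D=\partial_s+b\cdot\nabla_v+F\cdot\nabla_z$, where $b:=f_1-2\nabla_vS$. From $D\Psi=0$ we get $(b,F)=-(\nabla\Psi)^{-1}\partial_s\Psi$. By Steps 2--3 and Cramer's rule, this is a polynomial in $v$. Since $\nabla_vF$ is bounded, $F$ is affine in $v$. Since $\nabla_zF$ is bounded, the coefficient of $v$ is independent of $z$:
$$F=C_sv+F_0(s,z).$$
The identity $(\nabla_v\Psi)b=-\partial_s\Psi-(\nabla_z\Psi)F$ now shows that $b$ has degree at most two in $v$.

The antisymmetric part of $\nabla_vb$ equals that of $\nabla_vf_1$, so it is bounded. The quadratic part of $b$ is therefore the gradient of a cubic form $\pi(v)$. For fixed $(s,z)$, integrating $2\nabla_vS=f_1-b$ gives $2S=-\pi(v)+O(1+|v|^2)$. As $S$ is bounded below, $\pi=0$. Thus
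$$E:=\nabla_vb=\nabla_vf_1-2\nabla_v^2S$$
is independent of $v$. By \eqref{step2}, it is also independent of $y$.

Let $C_f$ be a Lipschitz constant of $f$. The same integration gives $4S\le C_f|v|^2-v^\top Ev+O(1+|v|)$, so $v^\top Ev\le C_f|v|^2$ for all $v$. By \eqref{liouville},
$$D\log P=-\operatorname{trace}E-\dv_zF\ge-nC_f.$$
By Step 3 and Lemma~\ref{lem:squeeze}, $P$ is independent of $x$.

\medskip
\noindent\textbf{Step 5: Derivatives along the first brackets.}
Let $Y_i$ be the derivative in $z$ along the $i$th column of $C_s$. For fixed $s$, these are constant vector fields, so they commute. Let $\psi$ be the row vector $(\partial_{v_j'}S)_j$. The rows of $W$ are $W_i=\partial_{v_i}\psi$. Let $\Lambda$ be the matrix with rows $\Lambda_i:=Y_i\psi$. Differentiating $D\psi=0$ once and twice in $v$ gives
\begin{equation}\label{Weq}
X_0W+E^\top W+\Lambda=0,\qquad Y_iW_j+Y_jW_i=0.
\end{equation}
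The second identity is Killing's equation. By the braid lemma, it gives $Y_iY_jW=0$. So $W$ is affine along the lines generated by each $Y_i$. By \eqref{step2}, $|W|$ is independent of $x$. Hence
\begin{equation}\label{YW}
Y_iW=0.
\end{equation}

Also by \eqref{step2}, $(\det W)^2$ depends only on $(s,t)$. By Lemma~\ref{lem:gram}(c), every open subinterval of $I$ contains open intervals $J<J'$ such that $W$ is invertible whenever $s\in J$ and $t\in J'$. We work with such times until the end of Step 6.

The bracket $Z_j:=[Y_j,X_0]$ is a spatial vector field. Since $W^\top W$ is independent of $x$, the matrix $\Omega_j:=(Z_jW)W^{-1}$ is antisymmetric. Apply $Y_j$ to the $i$th row of the first identity in \eqref{Weq} and use \eqref{YW}. This gives
\begin{equation}\label{YY}
Y_iY_j\psi=\sum_l\Theta_{ij}^lW_l,\qquad\Theta_{ij}^l:=-(\Omega_j)_{il}-Y_jE_{li}.
\end{equation}
Since $W$ is invertible, $\Theta_{ij}^l$ is symmetric in $(i,j)$. The matrix $Y_jE$ is independent of $y$. It is independent of $t$ too, because $\partial_tE=4WW^\top$ is annihilated by $Y_j$. The difference of the arrays $\Theta$ at two points $(t,y)$ is thus symmetric in $(i,j)$ and antisymmetric in $(i,l)$. By the braid lemma, $\Theta$ is independent of $(t,y)$.

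\medskip
\noindent\textbf{Step 6: Verifying (H2).}
Fix $(s,x)$, and consider the following functions of $(t,y)\in J'\times\R^n$:
$$\Xi_i:=Y_iY_iS-\sum_l\Theta_{ii}^l\,\partial_{v_l}S,\qquad M_{ij}:=Y_i\partial_{v_j}S.$$
By \eqref{YY} and \eqref{YW}, they are independent of $v'$. By \eqref{ricy},
$$D'\Xi_i=-2|\Lambda_i|^2,\qquad D'M=-2\Lambda W^\top.$$
Lemma~\ref{lem:squeeze} applies to $\Xi_i$, so $|\Lambda_i|^2=-\frac12\partial_t\Xi_i$ is independent of $y$. So is $|W|$, and therefore $D'M$ is bounded. Lemma~\ref{lem:squeeze} now applies to $M$, so $\Lambda W^\top$ is independent of $y$. Hence $\Lambda W^{-1}=\Lambda W^\top(WW^\top)^{-1}$ is independent of $y$.

The first identity in \eqref{Weq} thus reads $X_0W=-(E^\top+\Lambda W^{-1})W$, with a coefficient that is independent of $y$. It follows that $W(s,x,t,0)^{-1}W(s,x,t,y)$ is annihilated by $X_0,\dots,X_m$. By Lemma~\ref{lem:squeeze}, it is a function $O'(t,y)$. It is orthogonal because $WW^\top$ is independent of $y$.

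Steps 4--6 used only \textbf{A1}, the lower bound on $S$, \eqref{step2}, and the independence of $P$ from $v,v'$. They therefore apply to the time-reversed problem, and give $W(s,x,t,y)=O(s,x)W(s,0,t,y)$ with $O$ orthogonal. This proves (H2) with $W_0(s,t)=W(s,0,t,0)$.

\medskip
\noindent\textbf{Step 7: Conclusion.}
By Proposition~\ref{prop:corner}, there are times $T$ arbitrarily close to $\sup I$ such that $(T,0)$ linearizes all earlier times. By \eqref{split}, Proposition~\ref{prop:kernel} applies. By Step 4, $|\det\nabla\Psi_s|=P(s,\cdot,T,0)$ is independent of the state. This is (iv).\qed

\section{Proof of Theorem~\ref{thm:mult}}\label{app:mult}
We use Sec.~\ref{sec:value} with $\hat f$ in place of $f$. The operator $\mathcal L:=L-\hat f\cdot\nabla$, acting in $x$, is $\sum_iX_i^2$ plus a vector field. The backward equation and \eqref{hj} give the first identity below. Applying $D'$ and using \eqref{ricy} gives the second:
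\begin{equation}\label{multeq}
\mathcal LS=\partial_s\log c+(\ell-q)(s,x),\qquad-2|W|^2=\partial_s\partial_t\log c.
\end{equation}
By Proposition~\ref{prop:kernel}, it suffices to prove the conclusion of Proposition~\ref{prop:corner}.

\medskip
\noindent\textbf{Case 1: $m=1$.}
By \eqref{multeq} and continuity, the scalar $W$ depends only on $(s,t)$. So (H2) holds. Moreover, $X_1'(X_1X_1S)=X_1W=0$ and $D'(X_1X_1S)=-2W^2\le0$. Lemma~\ref{lem:squeeze} gives (H1), and Proposition~\ref{prop:corner} applies.

\medskip
\noindent\textbf{Case 2: $gg^\top\succ0$.}
This case follows the classical Bochner argument. Fix $s$. The Riemannian metric $(gg^\top)^{-1}(s,\cdot)$ is complete by \textbf{A1}. Let $d$ be its distance, $\|\cdot\|$ its norm and $\Delta_{\rm LB}$ its Laplace--Beltrami operator.

We first show that $\delta S(s,x,s+\delta,y)\to\frac14d(x,y)^2$ locally uniformly as $\delta\downarrow0$. Traversing a minimizing geodesic gives $S\le d^2/(4\delta)+O(1)$. Minimizers then satisfy $\int|u|^2=O(1/\delta)$ and $\int|u|=O(1)$, so they stay in a compact set by Gronwall's inequality. There the cost is at least $(1-O(\delta))\frac14\int\|\dot\gamma\|^2-O(1)$, which gives the matching lower bound.

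Multiply the first identity in \eqref{multeq} by $\delta$ and pass to the limit in distributions. It follows that $\mathcal L\,d(\cdot,y)^2$ is constant. Write $\mathcal L=\Delta_{\rm LB}+\beta$, with $\beta$ a vector field. In normal coordinates $\xi$ centered at $y$,
$$\Delta_{\rm LB}\,d^2=2n-\tfrac23\operatorname{Ric}_y(\xi,\xi)+O(|\xi|^3),\qquad\beta\,d^2=2\langle\beta(y),\xi\rangle+O(|\xi|^2).$$
The linear terms give $\beta(y)=0$ for every $y$. The quadratic terms then give $\operatorname{Ric}=0$.

By \eqref{multeq}, the functions $\psi_j:=X_j'S$ are harmonic in $x$, and $\sum_j\|\operatorname{grad}\psi_j\|^2=|W|^2$ is independent of $x$. Bochner's formula gives
$$0=\tfrac12\Delta_{\rm LB}|W|^2=\sum_j\|\operatorname{Hess}\psi_j\|^2.$$
The $X_j'$ span $\R^n$, so every component of $\Psi=\nabla_yS$ has a parallel gradient. The Gram matrix of these gradients is $\nabla\Psi\,gg^\top\nabla\Psi^\top$, which is therefore independent of $x$. Thus every point $(T,0)$ linearizes all earlier times.\qed

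\section{Proof of Corollary~\ref{cor}}\label{app:cor}
(a) Suppose $h-2\nabla_{x^k}\phi$ is affine. The Doob transform by $e^{-\phi}$ is then a controllable diffusion with affine drift, and it does not explode. As in the proof of Proposition~\ref{prop:kernel}, its transition density is $\kappa\,e^{\phi(s,x)-\phi(t,y)}$. Taking $\Psi_t$ to be the inverse of the flow of its drift gives (iv).

Conversely, assume (iv), and write $\Psi_t^{-1}=(\chi^1,\dots,\chi^k)$. Use the notation $\nabla\Psi B=\sigma O$ from Step 1 of Appendix~\ref{app:main}. Then $\nabla\chi^k\,\sigma=O^\top$, and $\nabla\chi^i\,\sigma=0$ for $i<k$. By \eqref{lin}, $\partial_t\chi^i=\chi^{i+1}$ for $i<k$. Differentiating in $t$ and inducting on $l$ gives
$$\nabla\chi^i\,\sigma^{(l)}=0\quad\text{if }i+l<k,\qquad\nabla\chi^i\,\sigma^{(l)}=(-1)^lO^\top\quad\text{if }i+l=k.$$
So the columns of $\sigma,\dots,\sigma^{(k-1)}$ form a basis of $\R^n$. In this basis, $\chi^1$ depends only on the last $m$ coordinates and has an orthogonal Jacobian in them. Hence $\chi^1$ is affine, and so are its time derivatives $\chi^2,\dots,\chi^k$. By \eqref{lin}, $f-2BB^\top\nabla\phi$ is affine. By \eqref{coeff}, $e^{-\phi}$ solves the backward equation.

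(b) Sufficiency is the LQ example of Sec.~\ref{sec:kernels}. For necessity, write $z=x^1$ and $v=x^2$. By (a),
$$\phi=\tfrac12v\cdot h_0(t,z)+\phi_0(t,z)+\phi_1(t,x),$$
where $\phi_1$ is a polynomial of degree at most two in $x$. Substitute this in the first equation of \eqref{coeff}, which becomes a quadratic polynomial in $v$. Its quadratic terms show that the symmetric part of $\nabla h_0$ is independent of $z$. By the braid lemma, $h_0$ is affine. The linear terms then show that $\nabla\phi_0$ is affine. The remaining terms show that $q$ has degree at most two.\qed

\end{document}
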